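# Sharp Limits on Zero-Preserving Bias Correction in Gaussian Regularized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized regression estimates are biased, and many corrections adjust the selected coefficients while leaving the zeros untouched. We determine how much worst-case bias such a correction can remove in Gaussian models. Consider estimators of a unit-variance normal mean that vanish on $[-t,t]$. For $t\ge3$ and $4t\le R\le\exp(\pi^2t^2/8)$, the smallest worst-case bias compatible with worst-case root mean squared error $R$ is $t-(2/\pi)(2\log R)^{1/2}+O\{(\log t)^{1/2}\}$. For larger $R$, the trade-off is given, up to polylogarithmic factors, by the two areas into which a chord cuts a half disc. Explicit estimators attain both bounds. We then consider the adaptive LASSO tuned by BIC in Gaussian linear regression of fixed dimension with a nonsingular limiting design. Every zero-preserving correction with bounded mean squared error has worst-case bias at least $1-2/\pi-o(1)$ times the selection threshold. This constant is attained when the other coefficients are bounded away from zero.

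KEY WORDS: Adaptive LASSO; Bias–variance trade-off; Lower bound; Perturbation resampling; Thresholding.

## 1. INTRODUCTION

A regularized regression fit reports a short list of markers together with estimates of their effects. When such estimates are pooled across studies, their random errors average out but their biases do not. It is therefore natural to seek a correction that reduces the bias without changing the list.

Minnier, Tian and Cai (2010) developed perturbation resampling for the adaptive LASSO (ALASSO; Zou 2006) and the one-step SCAD estimator (Zou and Li 2008). From the perturbed fits they built the corrected estimator
$$\widehat\beta_j^{BC}=\widehat\beta_j+I(\widehat\beta_j\ne0)\,\widehat{\mathrm{bias}}_j .\tag{1}$$
In one simulation with BIC tuning, it reduced the bias from $-0.071$ to $-0.042$, and they report little change in standard error. We call an estimator *zero-preserving* if, like (1), it vanishes whenever $\widehat\beta_j=0$. It may otherwise depend on the data and on resampling weights in any way. The class includes iterated resampling corrections of the form (1) and least squares refitting (Belloni and Chernozhukov 2013). It excludes the debiased LASSO (Zhang and Zhang 2014), which gives up the zeros.

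Several results suggest that this class has limits. Van Zwet (1966) showed that censoring on a fixed set typically rules out unbiased estimation. Doss and Sethuraman (1989) showed that when no unbiased estimator exists, the variance must diverge as the bias tends to zero, but gave no rate. Leeb and Pötscher (2008) proved that sparse estimators have diverging maximal scaled risk, without separating bias from variance, and Pötscher and Schneider (2009) analyzed the ALASSO itself under moving parameters. Quantitative bias–variance bounds were obtained by Low (1995) for nonparametric functionals and by Derumigny and Schmidt-Hieber (2023) for several models, including sparse ones. In the latter work the parameter is required to be sparse, whereas here the requirement is on the estimator. To our knowledge, the trade-off for zero-preserving estimators has not been determined, even for one normal observation.

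In this paper we find that trade-off with its sharp constant. Pushing the worst-case bias $d$ standard errors below a large selection threshold $t$ costs a root mean squared error (RMSE) of $\exp\{(\pi^2/8+o(1))d^2\}$ standard errors, for $(\log t)^{1/2}\ll d\le t$. The proofs use classical devices: the minimum-phase filter of Bode (1945) and Wiener (1949), the discretization of a logarithmic potential (Koosis 1992), and the square-root substitution behind the Kaiser window (Kaiser and Schafer 1980). Polyanskiy and Wu (2019) applied duality and complex analysis to other bias–variance problems.

Section 2 treats a single normal observation. Section 3 carries the result to regression with correlated covariates, and Section 4 works out the ALASSO tuned by BIC. Section 5 discusses consequences and limitations. Proofs are in the Appendix.

## 2. ZERO-PRESERVING CORRECTIONS

Let $Z\sim N(\theta,1)$. A *$t$-rule* is a measurable function $\delta$ with $\delta=0$ on $[-t,t]$. Define
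$$\mathrm{bias}(\delta)=\sup_\theta|E_\theta\delta(Z)-\theta|,\qquad \mathrm{rmse}(\delta)=\sup_\theta\,[E_\theta\{\delta(Z)-\theta\}^2]^{1/2}.$$
Let $B(t,R)$ be the infimum of $\mathrm{bias}(\delta)$ over $t$-rules with $\mathrm{rmse}(\delta)\le R$. Hard, soft and ALASSO thresholding at $t$ all have bias and RMSE equal to $t\{1+o(1)\}$ as $t\to\infty$. Throughout, $C$ denotes a universal constant whose value may change.

### 2.1 Removing Part of the Bias

**Theorem 1.** *Let $t\ge3$ and $4t\le R\le\exp(\pi^2t^2/8)$. Then*
$$-\frac{C(\log t)^{2/3}}{(\log R)^{1/6}}\ \le\ B(t,R)-\Big\{t-\frac2\pi(2\log R)^{1/2}\Big\}\ \le\ \frac{C}{(\log R)^{1/6}}.$$
*The upper bound is attained by an explicit continuous rule with $|\delta(x)-x|\le3R/4$. The lower bound remains true if both suprema are restricted to $|\theta|\le10t^2$.*

The error is always $O\{(\log t)^{1/2}\}$. When $\log R\gg(\log t)^4$ it tends to zero, so the optimal bias is identified to within $o(1)$ standard errors.

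For comparison, a direct tail estimate gives $|E_\theta\delta|\le C(R+t)e^{-(t-\theta)^2/2}$ for $0\le\theta\le t$. This yields a lower bound with $1$ in place of $2/\pi$. That argument uses the bias constraint at one value of $\theta$ only. The sharp constant arises because the large values of $\delta$ needed at that point must nearly cancel in the mean at every other point.

### 2.2 Removing Almost All of the Bias

Beyond $R=\exp(\pi^2t^2/8)$ the bias can be made very small, and the trade-off takes a different form.

**Theorem 2.** *Let $t\ge1$, $c\ge1$, $b=\pi t/2$ and $a=(b^2+c^2)^{1/2}$. Define $R_*$ and $B_*$ by*
$$\log R_*=\frac2\pi\int_0^{b}(a^2-x^2)^{1/2}dx,\qquad \log\frac1{B_*}=\frac2\pi\int_b^{a}(a^2-x^2)^{1/2}dx .$$

1. *There is an explicit continuous $t$-rule with $\mathrm{bias}(\delta)\le B_*$ and $\mathrm{rmse}(\delta)\le R_*+1$.*
2. *Every $t$-rule with finite RMSE satisfies $\mathrm{bias}(\delta)/B_*+\mathrm{rmse}(\delta)/R_*\ge a^{-C}$.*

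Since $a^2=2\log(R_*/B_*)$, the two parts agree up to a power of $\log(R_*/B_*)$. They also supply, for this problem, the rate in the theorem of Doss and Sethuraman (1989). For fixed $t\ge1$ and $B\to0$, the smallest RMSE of a $t$-rule with bias at most $B$ is
$$\exp\big[t\{2\log(1/B)\}^{1/2}+O\{\log\log(1/B)\}\big].\tag{2}$$

## 3. REGULARIZED REGRESSION

Let $\mathbf y=\mathbf X\boldsymbol\beta+\sigma\boldsymbol\epsilon$, where $\boldsymbol\epsilon\sim N(0,I_n)$ and $\boldsymbol\beta\in\Omega\subset\mathbb R^p$ with $p$ fixed. The design $\mathbf X$ has full column rank and may be fixed or random. It is independent of $\boldsymbol\epsilon$, and its law does not depend on $\boldsymbol\beta$. Write $\widetilde{\boldsymbol\beta}$ for the least squares estimator and $\widehat{\boldsymbol\beta}$ for a regularized estimator. We study the first coefficient.

### 3.1 Regularity Conditions

Call a sequence of events *negligible* if its probability is $O(n^{-k})$ for every $k$, uniformly over $\Omega$.

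**C1.** There is a positive definite $\Sigma$ such that $\{\|\mathbf X^{\mathsf T}\mathbf X/n-\Sigma\|>\varepsilon\}$ is negligible for each $\varepsilon>0$. Put $s_n=\sigma\{(\Sigma^{-1})_{11}/n\}^{1/2}$.

**C2.** $\Omega=[-c_0,c_0]\times\Omega'$, where $c_0>0$ and $\Omega'$ is a compact set with nonempty interior on which no coordinate vanishes.

**C3.** There is a threshold $t_n\to\infty$ with $t_n^2=o(n^{1/2})$ such that, for each $\varepsilon>0$, the events
$$\{|\widetilde\beta_1|\le(1-\varepsilon)s_nt_n,\ \widehat\beta_1\ne0\}\quad\text{and}\quad\{|\widetilde\beta_1|\ge(1+\varepsilon)s_nt_n,\ \widehat\beta_1=0\}$$
are negligible.

Condition C1 covers fixed designs with a nonsingular limiting Gram matrix, and independent Gaussian rows with a common nonsingular covariance. Under C2, only the first coefficient is in doubt.

To verify C3, let $\widehat{\boldsymbol\beta}$ minimize $\frac12\|\mathbf y-\mathbf X\boldsymbol\beta\|^2+\sum_kw_k|\beta_k|$. The ALASSO has $w_k=\lambda/|\widetilde\beta_k|$. BIC tuning chooses $\lambda\ge0$ to minimize
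$$\widehat\sigma^{-2}\|\mathbf y-\mathbf X\widehat{\boldsymbol\beta}\|^2+\#\{k:\widehat\beta_k\neq0\}\log n,$$
where $\widehat\sigma^2$ is the usual full-model variance estimate. One-step SCAD has $w_k=n\lambda\,\psi(|\widetilde\beta_k|/\lambda)$, where $\psi(x)=\min\{1,(a_0-x)_+/(a_0-1)\}$ and $a_0>2$.

**Lemma 1.** *Under C1 and C2, condition C3 holds in each of the following cases.*

1. *ALASSO with deterministic $\lambda\to\infty$ and $\lambda=o(n^{1/2})$. Here $t_n=\lambda^{1/2}/\sigma$.*
2. *ALASSO tuned by BIC. Here $t_n=(\log n)^{1/2}$.*
3. *One-step SCAD with deterministic $\lambda$ satisfying $n^{-1/2}\ll\lambda\ll n^{-1/4}$. Here $t_n=x_0\lambda/s_n$, where $x_0$ solves $x_0=(\Sigma^{-1})_{11}\psi(x_0)$.*

The first case is the full ALASSO tuning range of Minnier et al. (2010), in our scaling.

### 3.2 The Smallest Attainable Bias

**Theorem 3.** *Assume C1–C3. Let $8t_n\le R_n\le n^{O(1)}$, and suppose that $(2\log R_n)^{1/2}/t_n\to\kappa\in[0,\infty]$. Then*
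$$\inf_T\ \sup_{\boldsymbol\beta\in\Omega}|E_{\boldsymbol\beta}T-\beta_1|=s_nt_n\Big\{\Big(1-\frac{2\kappa}{\pi}\Big)_++o(1)\Big\}.$$
*The infimum is over all possibly randomized estimators $T$, which may use $\sigma$ and $\Sigma$, that vanish whenever $\widehat\beta_1=0$ and have RMSE at most $s_nR_n$ throughout $\Omega$.*

The lower bound passes to every parameter space containing such an $\Omega$, and to every model containing the Gaussian one.

## 4. EXAMPLE: ADAPTIVE LASSO TUNED BY BIC

With BIC tuning, the selection threshold is $s_n(\log n)^{1/2}$. An RMSE budget of order $n^{\gamma-1/2}$, with $\gamma>0$, corresponds to $\kappa=(2\gamma)^{1/2}$. Table 1 evaluates Theorem 3.

**Table 1.** Limit of the smallest worst-case bias, as a fraction of the threshold, under C1 and C2.

| Allowed RMSE | Tail estimate of Section 2.1 | Exact limit |
|---|---|---|
| $n^{-1/2}\log n$ | 1 | 1 |
| $n^{-1/4}$ | 0.293 | 0.550 |
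| constant | 0 | $1-2/\pi\approx0.363$ |
| $n^{1/2}$ | 0 | 0.100 |
| $n^{\pi^2/8-1/2}\approx n^{0.734}$ | 0 | 0 |

The first row shows that a correction whose RMSE stays comparable to the threshold cannot bring the worst-case bias below the threshold, to first order. This is compatible with the gains reported for (1), which concern particular parameter values.

The third row applies to every estimator with values in a fixed bounded set, such as the compact parameter space assumed by Minnier et al. (2010). For these estimators, about 36% of the threshold remains as bias however they are constructed.

The last row gives the cost of making the bias negligible relative to the threshold. The worst-case RMSE, before any rescaling, must grow at least as fast as $n^{\pi^2/8-1/2-o(1)}$.

Heavier tuning is worse. If $\lambda=n^\eta$ with $0<\eta<1/2$, then $\kappa=0$ for every polynomial budget, and asymptotically the entire threshold remains as bias.

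## 5. DISCUSSION

We have determined how far a correction of the form (1) can reduce worst-case bias in Gaussian models. The rules that attain the bounds serve to prove sharpness. Their variance makes them unsuitable for routine use.

One consequence concerns pooling. Suppose $m$ independent studies apply the same $t$-rule to a common mean at the universal threshold $t=(2\log p)^{1/2}$, and the results are averaged. The average has the same bias as one study, and its RMSE is at least $m^{-1/2}$ times as large. By Theorem 1, a worst-case RMSE of $o(t)$ as $p\to\infty$ requires $m\ge p^{\pi^2/2-o(1)}$. With the rule of Theorem 1, $\lceil p^{\pi^2/2}\rceil$ studies suffice.

The cost comes from the interval of zeros, and is not explained by the rarity of selection alone. Let $q=\Phi(-t)$. Report $Z$ when $|Z|>t$. Otherwise report $Z/q$ with probability $q$, and zero with the remaining probability. This estimator is exactly unbiased. At every $\theta$ it is nonzero at most $1.5$ times as often as hard thresholding, yet its RMSE is at most $\exp\{t^2/4+O(\log t)\}$. An argument that uses only the order of the selection probabilities therefore cannot reach the constant $\pi^2/8$.

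Our matching upper bound in regression requires Gaussian errors and C2. When several coefficients may be near zero, the lower bound still holds, but we have not determined the sharp constant.

## APPENDIX

Write $\phi$ for the standard normal density, $\mathcal Ff(\xi)=\int f(x)e^{-i\xi x}dx$, and $\|f\|$ for the $L^2(\mathbb R)$ norm. We use the following standard facts (Rudin 1987, Ch. 19; Koosis 1998).

- The Laplace transforms of $L^2(0,\infty)$ form the Hardy space $H^2$ of the right half-plane. This space is closed under multiplication by bounded analytic functions. The $L^2$ norm of a member on a vertical line is at most its norm on the imaginary axis.
- Bounded analytic functions and $H^2$ functions are the Poisson integrals of their boundary values.
- An entire function that is $O(e^{t|\xi|})$ and square integrable on $\mathbb R$ is the Fourier transform of a function supported in $[-t,t]$ (Paley–Wiener).

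### A.1 An Auxiliary Function

For $b>0$, put $d=2b/\pi$ and $u(\xi)=\min(\xi^2,b^2)/2$. For $\operatorname{Re}z>0$ and $\mu\ge0$, define
$$S(z)=\frac{(b^2+z^2)\arctan(z/b)-bz}{\pi},\qquad \Psi(z)=dz-\frac{z^2}2+S(z),$$
$$N(\mu)=\frac1{\pi^2}\int_0^\mu x\log\Big|\frac{b+x}{b-x}\Big|\,dx .$$
The causal filter $e^\Psi$ undoes Gaussian damping up to frequency $b$ and advances low frequencies by $d$. This is the source of the constant $2/\pi$.

**Lemma A1.** *The function $\Psi$ is analytic in $\operatorname{Re}z>0$ and extends to a bounded continuous function on the closure. For $\tau\ge0$ and real $\xi$, the following hold.*

*(a) $\operatorname{Re}\Psi(\tau+i\xi)=E\,u(\xi+\tau K)$, where $K$ is standard Cauchy.*

*(b) $\operatorname{Re}S(\tau+i\xi)\le S(\tau)$ and $0\le S(\tau)\le\tau^3/(4b)$.*

*(c) $\operatorname{Im}S(i\mu)=-\pi N(\mu)$. Also $N(\mu)\le\mu^3/(\pi^2b)$ for $\mu\le b$, $N'(\mu)\ge2b/\pi^2$ for $\mu>b$, and $N(\mu)=O(\mu)$.*

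*(d) If $b\ge\sqrt2$, then $|1-e^{S(i\xi)}|\le\min(2,|\xi|^3/b)$.*

*Proof.* The factor $b^2+z^2$ removes the logarithmic singularities at $\pm ib$. The identity $\arctan(z/b)=\pi/2-\arctan(b/z)$ shows that $\Psi\to b^2/2$ at infinity. At $z=i\xi$, the real part of $\arctan(z/b)$ is $0$ for $|\xi|<b$ and $\pi/2$ for $|\xi|>b$. Hence $\operatorname{Re}S(i\xi)=-(\xi^2-b^2)_+/2$ and $\operatorname{Re}\Psi(i\xi)=u(\xi)$. Part (a) is then the Poisson formula.

Since $u(x)-x^2/2$ is concave, the function $E\,u(\xi+\tau K)-\xi^2/2$ is concave and even in $\xi$. It is therefore largest at $\xi=0$, which gives the first claim in (b). The second follows from $S'(z)=(2/\pi)z\arctan(z/b)$.

The same derivative gives the formula for $\operatorname{Im}S$. The bounds on $N$ follow from the power series of $\operatorname{artanh}$, using $\sum_{k\ge0}\{(2k+1)(2k+3)\}^{-1}=1/2$.

For (d), $S(i\xi)$ is purely imaginary when $|\xi|\le b$, so (c) applies. When $|\xi|>b$, we have $|e^{S(i\xi)}|\le1$ and $|\xi|^3/b\ge2$. ∎

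### A.2 Justification of the Upper Bounds

*Theorem 1.* Take $b=\{2\log(R/4)\}^{1/2}$, so that $b\ge\sqrt2$ and $d\le t$. Define the real continuous function
$$k(x)=x_++\frac1{2\pi}\int e^{i\xi x}\,\frac{1-e^{\Psi(i\xi)-id\xi}}{\xi^2}\,d\xi .$$
The numerator equals $1-e^{\xi^2/2+S(i\xi)}$. Its modulus is at most $2\xi^2$ for $|\xi|\le1$, and at most $1+e^{b^2/2}$ everywhere. Thus
$$|k(x)-x_+|\le(3+e^{b^2/2})/\pi\le R/4 .$$

The integral term is $(2\pi i)^{-1}\int e^{zx}(e^{\Psi(z)-dz}-1)z^{-2}dz$ along the imaginary axis, and the singularity at zero is removable. Move the line to $\operatorname{Re}z=1$. The term $-1$ then contributes $-x_+$, so
$$k(x)=\frac1{2\pi i}\int_{\operatorname{Re}z=1}e^{z(x-d)+\Psi(z)}z^{-2}dz .$$
Since $\Psi$ is bounded, moving the line to $+\infty$ shows that $k(x)=0$ for $x\le d$.

The function $\phi*x_+-x_+$ has Fourier transform $(1-e^{-\xi^2/2})/\xi^2$. Hence $\phi*k-x_+$ has transform $(1-e^{S(i\xi)})/\xi^2$, and Lemma A1(d) gives
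$$|\phi*k(\theta)-\theta_+|\le\frac1{2\pi}\int\frac{\min(2,|\xi|^3/b)}{\xi^2}\,d\xi\le b^{-1/3}.$$

Now set
$$\delta(x)=k(x-t+d)-k(-x-t+d).$$
This is a $t$-rule with $|\delta(x)-x|\le t+R/2\le3R/4$, so its RMSE is at most $R$. Its mean is within $2b^{-1/3}$ of the soft threshold of $\theta$ at level $t-d$. Its bias is therefore at most $t-d+2b^{-1/3}$. The claim follows because $(2\log R)^{1/2}-b\le C/b$ and $b^2\ge(\log R)/C$. ∎

*Theorem 2, part 1.* Here $d=t$, and direct integration gives $B_*=e^{-S(c)}$ and $R_*=e^{a^2/2-S(c)}$. With $\omega=(\xi^2+c^2)^{1/2}$, put
$$g(x)=e^{tc-\Psi(c)}\int\frac{\sin(\omega x)}{\omega}\,e^{\Psi(i\xi)-it\xi}\,\frac{c}{\pi\omega^2}\,d\xi .$$
This function is real and continuous. For $|x|\le t$, the function
$$\frac{\sinh\{x(z^2-c^2)^{1/2}\}}{(z^2-c^2)^{1/2}}\;e^{\Psi(z)-tz}$$
is bounded and analytic in the right half-plane. Its Poisson formula at $z=c$ states that $g(x)=x$. So $\delta(x)=x-g(x)$ is a $t$-rule.

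We have $tc-\Psi(c)=c^2/2-S(c)$ and $\omega\ge1$, and $c/(\pi\omega^2)$ is a probability density. The bound $u\le b^2/2$ therefore gives $|g|\le R_*$. Convolution with $\phi$ multiplies $\sin(\omega x)$ by $e^{-\omega^2/2}$, so the bound $u(\xi)\le\xi^2/2$ gives $|\phi*g|\le B_*$. ∎

### A.3 Justification of the Lower Bound in Theorem 1

**Lemma A2.** *Let $b,s>0$, $d=2b/\pi$ and $\eta=\exp\{-\frac34(bs^3)^{1/2}\}$. If $f\in L^2(\mathbb R)$ vanishes on $[-d-2s,d+2s]$, then*
$$\|\phi*f\|_{L^2(-s,s)}\le4\eta\,\big(\|\phi*f\|+e^{-b^2/2}\|f\|\big).$$

*Proof.* We may assume $\eta\le1/4$. Let $f_\pm$ be the restrictions of $f$ to the two half-lines. Put $m_\pm=\phi*f_\pm$ and $M_\pm=\|m_\pm\|+e^{-b^2/2}\|f\|$.

The functions $F(z)=\int f_+(x)e^{-z(x-d-2s)}dx$ and $H=Fe^{-\Psi}$ belong to $H^2$. Since $e^{-2u(\xi)}\le e^{-\xi^2}+e^{-b^2}$, for every $\tau>0$ we have
$$\frac1{2\pi}\int|H(\tau+i\xi)|^2d\xi\le\frac1{2\pi}\int|F(i\xi)|^2e^{-2u(\xi)}d\xi\le M_+^2 .$$
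With $z=\tau+i\xi$, the Fourier transform of $e^{-\tau x}m_+(x)$ is
$$e^{z^2/2-z(d+2s)}F(z)=e^{-2sz+S(z)}H(z).$$
By Plancherel's identity and Lemma A1(b),
$$\|m_+\|_{L^2(-\infty,s)}\le e^{\tau s}\|e^{-\tau x}m_+\|\le e^{-\tau s+\tau^3/(4b)}M_+ .$$
Choose $\tau=(bs)^{1/2}$ and apply the same argument to the reflection of $f_-$. This gives
$$\|m_+\|_{L^2(-\infty,s)}\le\eta M_+,\qquad\|m_-\|_{L^2(-s,\infty)}\le\eta M_- .\tag{A.1}$$

It remains to exclude cancellation between $m_+$ and $m_-$. Use (A.1) on the negative half-line, and write $m_+=\phi*f-m_-$ on the positive one. Then $\|m_+\|\le\|\phi*f\|+\eta(M_++M_-)$, and likewise for $m_-$. Adding these bounds and using $\eta\le1/4$ yields
$$M_++M_-\le4(\|\phi*f\|+e^{-b^2/2}\|f\|).$$
The lemma now follows from (A.1). ∎

To prove the lower bound, take $b=(2\log R)^{1/2}\le\pi t/2$ and $s=4(\log t)^{2/3}b^{-1/3}$. Then $\eta=t^{-6}$ and $s\ge t^{-1/3}$. Put $L=10t^2$. Let $\delta$ be a $t$-rule with RMSE at most $R$ and maximal absolute bias $B$ on $|\theta|\le L$. It suffices to show that
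$$B\ge t-d-3s-2/t\tag{A.2}$$
for $t$ above a universal constant, since smaller $t$ are covered by enlarging $C$. We may assume that $B\le t$ and that the right side of (A.2) is positive.

*Truncation.* Let $\delta_1(x)=\delta(x)I(|x|\le L)$ and $m=\phi*\delta_1$. For $|\theta|\le L$ we have $\int_{\theta-1}^{\theta+1}\delta^2\le(R+L)^2/\phi(1)$. Hence $\sup|m|\le\|\delta_1\|\le Ct^2R$. For $|\theta|\le L/2$, the Cauchy–Schwarz inequality gives
$$|m(\theta)-E_\theta\delta|\le\sqrt2\,(R+L)e^{-L^2/16}\le e^{-t}.$$
In particular $|m(\theta)|\le L$ on this range.

*Localization.* Put $\rho=(1-t^{-2})^{1/2}$ and $\theta_0=t-(d+2s)/\rho$. Then $\theta_0\ge t-d-2s-1/t>0$. The function
$$f(x)=\delta_1(\theta_0+x/\rho)\exp\{-x^2/(2\rho^2t^2)\}$$
vanishes on $[-d-2s,d+2s]$, and $e^{-b^2/2}\|f\|\le Ct^2$. Completing the square gives
$$\phi*f(y)=\rho\,e^{-y^2/(2t^2)}\,m(\theta_0+\rho y).$$
For $|y|\le4t^2$, the last factor has modulus at most $L$. The remaining $y$ contribute at most $Ct^{5/2}Re^{-4t^2}\le1$ to the norm. Thus $\|\phi*f\|\le Ct^{5/2}$.

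Lemma A2 now gives $\|\phi*f\|_{L^2(-s,s)}\le4t^{-3}$. So some $|y|\le s$ satisfies $|\phi*f(y)|\le t^{-2}$. Since $s\le t/2$, we have $\rho e^{-y^2/(2t^2)}\ge1/2$. At $\theta_1=\theta_0+\rho y$ it follows that
$$|E_{\theta_1}\delta|\le2t^{-2}+e^{-t}\le1/t .$$
Therefore $B\ge\theta_0-s-1/t$, which proves (A.2). ∎

### A.4 Justification of the Lower Bound in Theorem 2

Here $d=t$ and $a>1.8$, so universal constants can be absorbed into $a^C$.

**Lemma A3.** *There is an entire function $W$ with $W(0)=1$ and $W(\xi)=O(e^{t|\xi|})$ such that, for real $\xi$,*
$$|W(\xi)|+|W'(\xi)|\le a^CB_*^{-1}(1+|\xi|)^{-3}e^{-\min(\xi^2,a^2)/2}.$$

*Proof. Step 1: a potential.* The derivative $\Psi'$ has only logarithmic boundary singularities and is $O(|z|^{-2})$ at infinity, so it lies in $H^2$. By Lemma A1(c), $t-\Psi'$ has real part $\pi N'(|\mu|)$ at $i\mu$. The Poisson formula gives
$$t-\Psi'(z)=\int_0^\infty\frac{2z}{z^2+\mu^2}\,dN(\mu),\qquad z>0.$$
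Integrate from zero and continue analytically. With $v=-z^2$ and $\operatorname{Re}z>0$, we obtain
$$h(v):=\operatorname{Re}\{tz-\Psi(z)\}=\int_0^\infty\log|1-v/\mu^2|\,dN(\mu).$$
The function $h$ extends continuously to $\mathbb C$. By Lemma A1,
$$h(v)\le t|v|^{1/2},\qquad h(-c^2)=c^2/2-S(c),\qquad h(v)\le-\min(v,b^2)/2\ \text{ for real }v.\tag{A.3}$$

Let $r=a^{-6}$. We claim that $|h(v)-h(v')|\le C$ when $|v-v'|\le2r$. Both $\operatorname{Re}z$ and $|\operatorname{Im}z|$ change by at most $|v-v'|^{1/2}$. The claim then follows from Lemma A1(a), the inequality $|u(x)-u(x')|\le b^{3/2}|x-x'|^{1/2}$, and $E|K|^{1/2}<\infty$.

*Step 2: discretization.* Define $\mu_k$ by $N(\mu_k)=k$. Lemma A1(c) gives $1<\mu_1<\mu_2<\mu_3\le7b$ and $\sum\mu_k^{-2}<\infty$. Put
$$G_0(v)=\prod_{k\ge1}(1-v/\mu_k^2),\qquad G(v)=\prod_{k\ge4}(1-v/\mu_k^2).$$
For $v\notin[0,\infty)$, let $\ell(\mu)=\log|1-v/\mu^2|$. Integration by parts gives
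$$\log|G_0(v)|-h(v)=\int_0^\infty(N-\lfloor N\rfloor)\,d\ell .\tag{A.4}$$
Since $|1-v/\mu^2|^2$ is a convex quadratic in $\mu^{-2}$, the function $\ell$ first decreases and then possibly increases, with limit zero. For nonreal $v$, its infimum is at least $\log(|\operatorname{Im}v|/|v|)$. Hence
$$\log|G_0(v)|\le h(v)+\log(|v|/|\operatorname{Im}v|).\tag{A.5}$$

For negative $v$, $\ell$ is decreasing, so (A.4) is nonpositive. It follows that $|G(v)|\le G_0(-|v|)\le e^{t|v|^{1/2}}$ for all $v$.

At $v=-c^2$, the integral in (A.4) is at least $-\int_0^12N(\mu)\mu^{-1}d\mu-\ell(1)\ge-1-\log(1+c^2)$. Removing three factors, each at most $1+c^2$, gives
$$G(-c^2)\ge a^{-C}e^{c^2/2-S(c)}.\tag{A.6}$$

*Step 3: bounds on the real line.* Let $v_0$ be real and $|v_1-v_0|\le r$. By subharmonicity, $\log|G(v_1)|$ is at most the average of $\log|G|$ over the circle $|v-v_1|=r$. On this circle, the average of $\log|\operatorname{Im}v|$ is at least $\log(r/2)$. For $k\le3$, the average of $\log|1-v/\mu_k^2|$ equals
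$$\log\{\max(r,|v_1-\mu_k^2|)/\mu_k^2\}\ \ge\ \log\{a^{-C}(1+|v_0|)\}.$$
With (A.5) and Step 1, this gives
$$|G(v_1)|\le a^C(1+|v_0|)^{-2}e^{h(v_0)}.$$
Cauchy's estimate gives a bound of the same form for $|G'(v_0)|$.

Set $W(\xi)=G(\xi^2-c^2)/G(-c^2)$. The lemma follows from (A.3), (A.6) and the inequality $1+|\xi^2-c^2|\ge(1+\xi^2)/(1+c^2)$. ∎

By the Paley–Wiener theorem, $W=\mathcal Fw$ for a function $w$ supported in $[-t,t]$. This function is continuously differentiable and has $\int w=1$. Define $\nu$ by
$$\mathcal F\nu(\xi)=\frac{i\xi W(\xi)}{e^{-\xi^2/2}+e^{-a^2/2}},\qquad\text{so that}\qquad w'=\phi*\nu+e^{-a^2/2}\nu .$$
By Lemma A3, $\mathcal F\nu$ and its derivative are bounded by $a^CB_*^{-1}(1+|\xi|)^{-1}$. Hence both $\|(1+|x|)\nu\|$ and $\int|\nu|$ are at most $a^C/B_*$.

Let $\delta$ be a $t$-rule with finite RMSE, and put $g(x)=x-\delta(x)$. Then $|\phi*g|\le\mathrm{bias}(\delta)$ and $\phi*g^2\le\{\mathrm{rmse}(\delta)+1\}^2$. Since $Z$ is minimax, $\mathrm{rmse}(\delta)\ge1$. Summing over unit intervals therefore gives $\|g/(1+|x|)\|\le C\,\mathrm{rmse}(\delta)$.

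Because $g(x)=x$ on the support of $w$, Fubini's theorem yields
$$1=\Big|\int gw'\Big|\le\Big|\int(\phi*g)\nu\Big|+e^{-a^2/2}\Big|\int g\nu\Big|\le a^C\Big\{\frac{\mathrm{bias}(\delta)}{B_*}+\frac{\mathrm{rmse}(\delta)}{R_*}\Big\}.$$
This proves part 2 of Theorem 2. ∎

For (2), recall that $S(c)=c^2/2-tc+\Psi(c)$ with $0\le\Psi(c)\le b^2/2$. For fixed $t$, this gives $\log R_*=tc+O(1)$ and $\{2\log(1/B_*)\}^{1/2}=c+O(1)$. Apply part 1 with $c$ chosen so that $B_*=B$, and part 2 with $c$ chosen so that $B_*=2a^CB$.

### A.5 Justification of the Regression Results

Let $V=(\mathbf X^{\mathsf T}\mathbf X)^{-1}$. By C1, there is a sequence $\varepsilon_n\to0$ such that $A_n=\{\|\mathbf X^{\mathsf T}\mathbf X/n-\Sigma\|\le\varepsilon_n\}$ has negligible complement.

*Proof of Lemma 1.* Outside a negligible event, $nV=\Sigma^{-1}+o(1)$, $\widehat\sigma=\sigma+o(1)$, and the $|\widetilde\beta_k|$ with $k>1$ are bounded away from zero.

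The optimality conditions read $\widehat{\boldsymbol\beta}=\widetilde{\boldsymbol\beta}-V\mathbf g$. Here $|g_k|\le w_k$, and $g_k=w_k\operatorname{sign}(\widehat\beta_k)$ if $\widehat\beta_k\ne0$. With $\Delta=\sum_{k>1}V_{1k}g_k$, it follows that
$$\widehat\beta_1=0\iff|\widetilde\beta_1-\Delta|\le V_{11}w_1 .$$

In case 1, $\Delta=O(\lambda/n)=o\{(\lambda V_{11})^{1/2}\}$. The threshold for $|\widetilde\beta_1|$ is therefore $(\lambda V_{11})^{1/2}\{1+o(1)\}$. In case 3, $\Delta=0$ and the threshold is $x_0\lambda\{1+o(1)\}$.

In case 2, let $Q=\|\mathbf X(\widehat{\boldsymbol\beta}-\widetilde{\boldsymbol\beta})\|^2=\mathbf g^{\mathsf T}V\mathbf g$. Up to an additive constant, BIC equals $Q/\widehat\sigma^2+\#\{k:\widehat\beta_k\ne0\}\log n$, and its value at $\lambda=0$ is $p\log n$. If $\widehat\beta_k=0$, then $Q\ge\widetilde\beta_k^2/V_{kk}$. So the selected fit can omit only the first coordinate, and only if $\widetilde\beta_1^2\le\widehat\sigma^2V_{11}\log n$.

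Conversely, suppose that $|\widetilde\beta_1|\le(1-\varepsilon)s_n(\log n)^{1/2}$, and take $\lambda=\sigma^2\log n$. By case 1, $\widehat\beta_1=0$. Moreover $g_1=(\widetilde\beta_1-\Delta)/V_{11}$ and $g_k=O(\log n)$ for $k>1$, so $Q^{1/2}=|\widetilde\beta_1|/V_{11}^{1/2}+o(1)$. The criterion at this $\lambda$ is below $p\log n$. The selected fit must therefore omit a coordinate, and this can only be the first. ∎

*Proof of Theorem 3, lower bound.* We may assume $\kappa<\pi/2$. Fix $\varepsilon>0$ with $\kappa<(1-2\varepsilon)\pi/2$. Choose $\boldsymbol\beta^0=(0,\boldsymbol\beta')$ with $\boldsymbol\beta'$ interior to $\Omega'$, and put
$$\mathbf v=\frac{\Sigma^{-1}\mathbf e_1}{(\Sigma^{-1})_{11}},\qquad \bar s=\frac{\sigma}{\{n(\mathbf v^{\mathsf T}\Sigma\mathbf v+\varepsilon_n\|\mathbf v\|^2)\}^{1/2}}=s_n\{1-o(1)\}.$$
Since $s_nt_n^2\to0$, the point $\boldsymbol\beta^0+\theta\bar s\mathbf v$ lies in $\Omega$ for all $|\theta|\le10t_n^2$ when $n$ is large. Its first coordinate is $\theta\bar s$.

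We generate the data from a single $Z\sim N(\theta,1)$. Draw $\mathbf X$ independently of $Z$. On $A_n$ we have $\bar s\|\mathbf X\mathbf v\|\le\sigma$, so we may draw
$$\boldsymbol\zeta\mid\mathbf X,Z\ \sim\ N(0,\ \sigma^2I-\bar s^2\mathbf X\mathbf v\mathbf v^{\mathsf T}\mathbf X^{\mathsf T})$$
and set $\mathbf y=\mathbf X\boldsymbol\beta^0+\bar sZ\mathbf X\mathbf v+\boldsymbol\zeta$. Given $\mathbf X\in A_n$, this $\mathbf y$ has the correct law. In addition, $\widetilde\beta_1/\bar s-Z$ is centered normal with variance $\sigma^2V_{11}/\bar s^2-1=o(1)$, uniformly on $A_n$.

Let $T$ satisfy the constraints of the theorem. Put $t=(1-2\varepsilon)t_n$ and
$$\delta(z)=I(|z|>t)\,E\{T\,I(A_n)/\bar s\mid Z=z\}.$$
This function does not depend on $\theta$, and it is a $t$-rule.

By C3 and the normal tail bound, the event $A_n\cap\{|Z|\le t,\ T\ne0\}$ has probability $O(n^{-k}+e^{-kt_n^2})$ for every $k$. Both $R_n\le n^{O(1)}$ and $R_n\le e^{O(t_n^2)}$ hold. The Cauchy–Schwarz inequality, applied to this event and to $A_n^c$, therefore gives
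$$E_\theta\delta=E\,T/\bar s+o(1)\qquad\text{uniformly for }|\theta|\le10t^2.$$
By Jensen's inequality, the RMSE of $\delta$ on this range is at most $R=2R_n+20t_n^2$. This $R$ satisfies $(2\log R)^{1/2}/t_n\to\kappa$, so it lies in the range of Theorem 1 for large $n$. The worst-case bias of $T$ is thus at least $s_nt_n\{1-2\varepsilon-2\kappa/\pi-o(1)\}$. Let $\varepsilon\downarrow0$.

*Upper bound.* Fix $0<\varepsilon\le1/4$, and now put
$$\bar s=(1-\varepsilon)s_n,\qquad t=\frac{1+\varepsilon}{1-\varepsilon}\,t_n,\qquad R=\min(R_n,e^{\pi^2t^2/8}).$$
Then $R\ge4t$ for large $n$. With $\delta$ the rule from Theorem 1, define
$$T_0=\bar s\,\delta(\widetilde\beta_1/\bar s)\,I(A_n),\qquad T=T_0\,I(\widehat\beta_1\ne0).$$

Given $\mathbf X\in A_n$, the variable $\widetilde\beta_1/\bar s$ is normal with mean $\beta_1/\bar s$ and variance in $[1,2]$. Variance in excess of one only averages the bias function of $\delta$. So the conditional bias of $T_0$ is at most $\bar s\,\mathrm{bias}(\delta)$ in absolute value. Its conditional RMSE is at most $\bar s(3R/4+\sqrt2)\le(1-\varepsilon)s_nR_n$.

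The event $A_n^c$ is negligible, and by C3 so is $\{T\ne T_0\}$. The fourth moment of $T_0$ grows at most polynomially in $n$, so these events change the bias and RMSE by $o(s_n)$. Hence $T$ meets the constraints for large $n$, and its worst-case bias is at most
$$\bar s\,t_n\Big\{\Big(\frac{1+\varepsilon}{1-\varepsilon}-\frac{2\kappa}\pi\Big)_++o(1)\Big\}.$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎

## REFERENCES

Belloni, A. and Chernozhukov, V. (2013), "Least squares after model selection in high-dimensional sparse models," *Bernoulli*, 19, 521–547.

Bode, H. W. (1945), *Network Analysis and Feedback Amplifier Design*, New York: Van Nostrand.

Derumigny, A. and Schmidt-Hieber, J. (2023), "On lower bounds for the bias-variance trade-off," *The Annals of Statistics*, 51, 1510–1533.

Doss, H. and Sethuraman, J. (1989), "The price of bias reduction when there is no unbiased estimate," *The Annals of Statistics*, 17, 440–442.

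Kaiser, J. F. and Schafer, R. W. (1980), "On the use of the $I_0$-sinh window for spectrum analysis," *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 28, 105–107.

Koosis, P. (1992), *The Logarithmic Integral II*, Cambridge University Press.

— (1998), *Introduction to $H_p$ Spaces* (2nd ed.), Cambridge University Press.

Leeb, H. and Pötscher, B. M. (2008), "Sparse estimators and the oracle property, or the return of Hodges' estimator," *Journal of Econometrics*, 142, 201–211.

Low, M. G. (1995), "Bias-variance tradeoffs in functional estimation problems," *The Annals of Statistics*, 23, 824–835.

Minnier, J., Tian, L., and Cai, T. (2010), "A perturbation method for inference on regularized regression estimates," Harvard University Biostatistics Working Paper 119.

Polyanskiy, Y. and Wu, Y. (2019), "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

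Pötscher, B. M. and Schneider, U. (2009), "On the distribution of the adaptive LASSO estimator," *Journal of Statistical Planning and Inference*, 139, 2775–2790.

Rudin, W. (1987), *Real and Complex Analysis* (3rd ed.), New York: McGraw-Hill.

van Zwet, W. R. (1966), "Bias in estimation from type I censored samples," *Statistica Neerlandica*, 20, 143–148.

Wiener, N. (1949), *Extrapolation, Interpolation, and Smoothing of Stationary Time Series*, Cambridge, MA: MIT Press.

Zhang, C.-H. and Zhang, S. S. (2014), "Confidence intervals for low dimensional parameters in high dimensional linear models," *Journal of the Royal Statistical Society, Series B*, 76, 217–242.

Zou, H. (2006), "The adaptive lasso and its oracle properties," *Journal of the American Statistical Association*, 101, 1418–1429.

Zou, H. and Li, R. (2008), "One-step sparse estimates in nonconcave penalized likelihood models," *The Annals of Statistics*, 36, 1509–1533.
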